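# Tracking Signals over Directed Graphs: The Exact Order of the Cost of Probabilistic Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much sampling rate is lost when a time-varying graph signal is tracked from independently sampled vertices. The signal follows a linear Gauss–Markov model on $N$ nodes, with arbitrary input covariance and possibly directed dynamics. The benchmark takes $R$ arbitrary linear measurements per time step and processes the whole trajectory offline. For every diffusion over a directed graph, and for every contraction, we construct sampling probabilities and a fixed-gain least mean squares (LMS) recursion that reach $1+\varepsilon$ times the benchmark error, causally, from $O(R\varepsilon^{-1}\log N)$ noiseless vertex samples per step. Observation noise adds explicit terms. The logarithm cannot be removed by any vertex sampling strategy, and it also separates probabilistic from periodic sampling. More generally, if the powers of the transition matrix are bounded by $M$, the worst-case oversampling factor is $\Theta(\varepsilon^{-1}\min\{N,\log(2NM)\})$, provided $\varepsilon$ is not exponentially small in this minimum.

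## I. Introduction

Data from sensor, power and transportation networks are naturally indexed by the vertices of a graph [1]. Since reading a vertex has a cost, a central question is how few vertices need to be read. For a static signal the answer is well understood. A bandlimited signal is determined by as many well-placed samples as its bandwidth [2]. For a Gaussian signal with arbitrary covariance, $O(r/\varepsilon)$ vertices give $1+\varepsilon$ times the error of the best $r$ linear measurements, whatever the size of the graph [3].

For streaming data, Di Lorenzo, Banelli, Isufi, Barbarossa and Leus [4] studied *probabilistic sampling*: at each instant node $i$ is read with probability $p_i$, and an adaptive filter accumulates the information over time. They analyzed LMS and recursive least squares filters for a constant bandlimited signal, and minimized the rate $\mathbf 1^Tp$ under a constraint on the mean-square deviation (MSD). Kalman filtering of graph processes was treated in [5]. These designs optimize within a given family of methods. They leave open how far that family is from the best possible way of tracking a moving signal.

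The sensor scheduling literature gives partial answers. Error bounds under random observations appear in [6]–[8]. Periodic schedules approach the optimal cost [9], while choosing a fixed sensor set is hard even to approximate [10]. A convex relaxation gives a lower bound, which can be approached by arbitrarily fast switching in continuous time [11]. The closest work is [12], which bounds the optimal error for correlated random walks with one sample per step. The ratio between its bounds depends on the input covariance and can diverge as that covariance becomes singular. We know of no earlier guarantee for directed dynamics that is uniform in the covariance.

This paper provides such a guarantee and shows that its order is exact. There are two main contributions.

1. We give an explicit probabilistic LMS strategy that matches the offline Karhunen–Loève optimum within $1+\varepsilon$, with oversampling $O(\varepsilon^{-1}\min\{N,\log(2NM)\})$. No bandlimitedness, incoherence, spectral gap or small step-size is assumed (Theorems 1 and 2).
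2. We construct a least favorable noise profile for every signal model, and use it to prove matching lower bounds. The logarithm is needed by every causal vertex strategy, and probabilistic sampling loses it even against a periodic vertex schedule (Theorems 3 and 4).

Several ingredients are known. Random erasures were represented as additive noise in [13]. Our probabilities are a form of online ridge leverage scores, whose sum was bounded by a log-determinant in [14]. The convexity behind Theorem 3 also underlies [11]. The main new steps are the comparison of the log-determinant with the Karhunen–Loève error, uniformly in the covariance, and the networks showing that this comparison is tight.

Section II states the model and the benchmark. Section III presents the algorithm and its guarantees, Section IV gives the lower bounds, and Section V concludes. Proofs are in the appendices.

## II. Background and Problem Formulation

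*Assumption 1 (Signal model):* The signal $x[n]\in\mathbb R^N$ and its noisy version obey
$$x[n+1]=Ax[n]+w[n],\qquad y[n]=x[n]+v[n],\qquad x[0]=0,$$
where all the vectors $w[n]\sim\mathcal N(0,Q)$ and $v[n]\sim\mathcal N(0,C_v)$ are independent, $Q\succeq0$, and $C_v=\mathrm{diag}(\sigma_1^2,\dots,\sigma_N^2)$. ∎

*Assumption 2 (No exponential growth):* The spectral radius of $A$ is at most one. ∎

Let $M=\sup_{n\ge0}\|A^n\|\in[1,\infty]$, in the spectral norm, and $\sigma_{\max}=\max_i\sigma_i$. We call $A$ a *diffusion* if it is nonnegative with row sums at most one. A diffusion over any directed graph has $M\le\sqrt N$, and a contraction has $M=1$. A drifting bandlimited signal corresponds to $A=I$, with $Q$ supported on the band. Logarithms are natural.

We compare three nested classes of strategies.

- A *probabilistic strategy* reads $y_i[n]$ with probability $p_i$, independently over $i$ and $n$ and independently of the data. Its estimate $\hat x[n]$ is any function of the readings up to time $n$.
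- A *vertex strategy* is also causal, but chooses its readings one after another, using all earlier outcomes and independent randomness.
- A *linear strategy*, for each horizon $T$, adaptively measures arbitrary real linear functionals of $(x[1],\dots,x[T])$, without noise and possibly using randomness. It then estimates the whole trajectory.

If $m_T$ scalar measurements are used for horizon $T$, we set
$$\text{rate}=\limsup_{T\to\infty}\frac{\mathbb E\,m_T}{T},\qquad \mathrm{MSD}=\limsup_{T\to\infty}\frac1T\sum_{n=1}^T\mathbb E\|x[n]-\hat x[n]\|^2 .$$

We use a standard fact, which follows by induction on the measurements. Given the history of an adaptive strategy, the signal is Gaussian, with the covariance it would have if the realized measurements had been fixed in advance.

Let $\langle f\rangle$ be the average of $f$ over the unit circle, $|F|$ the normalized measure of a subset of the circle, and $f^\downarrow$ the right-continuous decreasing rearrangement of $f\ge0$ on $(0,1)$. Apart from finitely many poles, define
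$$G(z)=(zI-A)^{-1},\qquad S(z)=G(z)QG(z)^H,$$
and let $\lambda_1(z)\ge\dots\ge\lambda_N(z)$ be the eigenvalues of $S(z)$. The Karhunen–Loève error at rate $R>0$ is
$$D(R)=\min\Big\{\sum_{j=1}^N\int_{R_j}^1\lambda_j^\downarrow(t)\,dt:\ 0\le R_j\le1,\ \sum_jR_j\le R\Big\}.\tag{1}$$
The minimum is attained by retaining the spectrum above a water level, and we may take $R_1\ge\dots\ge R_N$.

**Lemma 1.** *Every linear strategy of rate at most $R$ has $\mathrm{MSD}\ge D(R)$.*

*Proof.* See Appendix A. ∎

## III. Least Mean Squares Tracking of Graph Signals

### A. Adaptive Reconstruction from Probabilistic Samples

The design has one parameter $\theta>0$, with $\theta\ge\sigma_{\max}^2$. It makes sparse sampling imitate the observation of *every* node in white noise of variance $\theta$.

For $X\succeq0$ write $X^+=\theta X(X+\theta I)^{-1}$, and consider
$$P_0=0,\qquad P_{t+1}=AP_t^+A^T+Q.\tag{2}$$
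The map $X\mapsto X^+$ is monotone and bounded by $\theta I$. Hence $P_t$ increases to a limit $P=AP^+A^T+Q$.

Set $\Pi_0=P$. For $i=1,\dots,N$, give the label $i$ to the unlabeled node with the largest diagonal entry in $\Pi_{i-1}$, and call that entry $a_i$. With $e_i$ the $i$-th coordinate vector, put
$$\Pi_i=\Pi_{i-1}-\frac{\Pi_{i-1}e_ie_i^T\Pi_{i-1}}{a_i+\theta},\qquad p_i=\frac{a_i+\sigma_i^2}{a_i+\theta},\qquad k_i=\frac{\Pi_{i-1}e_i}{a_i+\sigma_i^2},\tag{3}$$
where $k_i=0$ if $a_i=0$.

> **Algorithm 1: Sequential LMS on Graphs**
>
> Set $\hat x[0]=0$. At each time $n\ge1$:
>
> S.1) Set $\hat x\leftarrow A\hat x[n-1]$.
>
> S.2) For $i=1,\dots,N$, with probability $p_i$ read node $i$ and set $\hat x\leftarrow\hat x+k_i\,(y_i[n]-\hat x_i)$.
>
> S.3) Output $\hat x[n]=\hat x$.

The offline work is one Riccati equation and one pivoted Cholesky factorization. Online, each step needs one multiplication by $A$ and $O(N)$ operations per sample.

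### B. Mean-Square Performance

Let $u_1\ge\dots\ge u_N$ be the eigenvalues of $P/\theta$, and define
$$J_r=r+\sum_{j>r}\log(1+u_j),\qquad 0\le r\le N.$$

**Theorem 1.** *Under Assumption 1, Algorithm 1 satisfies, for every $n$ and $r$,*
$$\mathbb E\|x[n]-\hat x[n]\|^2\le\operatorname{Tr}P^+\le\theta J_r,\qquad \mathbf 1^Tp\le J_r+r\log N+\frac{\operatorname{Tr}C_v}{\theta}.\tag{4}$$

*Proof.* See Appendix B. ∎

### C. Near-Optimality of the Sampling Strategy

We now compare (4) with the benchmark (1).

**Theorem 2.** *There is an absolute constant $c_0$ such that the following holds under Assumptions 1 and 2. Let*
$$\kappa=\min\{c_0N,\ 6\log N+8\log M+13\}.$$
*For every $R>0$, Algorithm 1 satisfies*
$$\mathrm{MSD}\le D(R)+\kappa R\theta,\qquad \mathbf 1^Tp\le\kappa R+\frac{D(R)+\operatorname{Tr}C_v}{\theta}.\tag{5}$$
*If $A$ is symmetric and $R_1<1/2$ in (1), then (5) also holds with $\kappa=12$.*

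*Proof.* See Appendix C. ∎

Suppose some linear strategy of rate at most $R$ meets a target $\mathrm{MSD}\le\gamma$, with $\gamma>0$. Choose $\theta=\max\{\sigma_{\max}^2,\ \varepsilon(\gamma+\operatorname{Tr}C_v)/(\kappa R)\}$. Lemma 1 and (5) give
$$\mathbf 1^Tp\le(1+\varepsilon^{-1})\kappa R,\qquad \mathrm{MSD}\le(1+\varepsilon)\gamma+\varepsilon\operatorname{Tr}C_v+\kappa R\sigma_{\max}^2.\tag{6}$$
For every diffusion, $\kappa\le10\log N+13$. The factor does not depend on $Q$, on the mixing time, or on the required accuracy.

Assumption 2 cannot be dropped. For a noiseless scalar system with $|A|>1$, periodic sampling has finite MSD at every positive rate, whereas probabilistic sampling diverges when $p<1-A^{-2}$ [6].

## IV. Fundamental Limits of Vertex Sampling

### A. Least Favorable Noise

The term $\operatorname{Tr}C_v/\theta$ in (4) cannot be reduced, for any signal model, in a bound that depends only on the total noise power.

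**Theorem 3.** *Fix $A$, $Q$ and $\theta,\nu>0$. For every $0<R<\nu/\theta$ and $\gamma<\operatorname{Tr}P^+$, there is a diagonal $C_v$ of trace $\nu$ for which every vertex strategy of rate at most $R$ has $\mathrm{MSD}>\gamma$.*

*Proof.* See Appendix D. ∎

### B. Necessity of the Logarithm

The least favorable noise can be built into the signal itself, as a fast fluctuation that sums to zero over clusters of nodes. This gives lower bounds even with noiseless readings.

**Theorem 4.** *There are absolute constants $c_1>0$ and $L_0$ with the following property. For every integer $L\ge L_0$ and every $2^{-L}\le\varepsilon\le1$, each statement below holds for some model with $C_v=0$, some $R\in(0,1/2)$ and some $\gamma>0$.*

*(a) $A$ is both a diffusion and a contraction, and $N\le2^{12L}$. A causal linear strategy of rate at most $R$ has $\mathrm{MSD}\le\gamma$. Every vertex strategy of rate at most $c_1LR/\varepsilon$ has $\mathrm{MSD}>(1+\varepsilon)\gamma$.*

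*(b) $A$ and $N$ satisfy the conditions in (a). A periodic vertex strategy of rate at most $R$ has $\mathrm{MSD}\le\gamma$. Every probabilistic strategy of rate at most $c_1LR/\varepsilon$ has $\mathrm{MSD}>(1+\varepsilon)\gamma$.*

*(c) The separation in (b) holds with $N=2L+4$ and $M\le2^L$.*

*Proof.* See Appendix E. ∎

Part (a) shows that the dimension-free static theorem of [3] has no causal counterpart. Since $R<1/2$, the last statement of Theorem 2 shows that no such examples exist with symmetric dynamics.

For finite $M$, let $K(N,M,\varepsilon)$ be the infimum of the factors $K$ with the following property. In every noiseless $N$-node model with $\sup_n\|A^n\|\le M$, if a vertex strategy meets a target $\gamma>0$ at rate at most $R>0$, then a probabilistic strategy meets $(1+\varepsilon)\gamma$ at rate at most $KR$.

**Corollary 1.** *Let $k=\min\{N,\log(2NM)\}$. There are absolute constants $c,C,k_0>0$ such that, for $k\ge k_0$ and $e^{-ck}\le\varepsilon\le1$,*
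$$c\,k/\varepsilon\le K(N,M,\varepsilon)\le C\,k/\varepsilon.$$
*The same holds if the competitor may be any linear strategy.*

*Proof.* The upper bound is (6). If $N\ge M$, apply Theorem 4(b) with $L=\lfloor(\log_2N)/12\rfloor$. Otherwise apply Theorem 4(c) with $L=\lfloor\min\{N/2-2,\log_2M\}\rfloor$. In both cases $L$ is at least a constant times $k$, and the network can be padded with isolated nodes carrying the zero signal. ∎

## V. Conclusions

Algorithm 1 is causal, reads single vertices, samples without memory and uses fixed gains. On any directed diffusion, these restrictions together cost a factor $O(\varepsilon^{-1}\log N)$ in sampling rate against the unrestricted linear optimum. No vertex strategy has a better worst-case order.

The design assumes that $A$, $Q$ and $C_v$ are known. With noisy readings the guarantee contains the additive terms in (6), and we do not claim optimality for each individual noise profile. The numerical constants have not been optimized.

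## Appendix A: Proof of Lemma 1

Let $n(s)=\sum_j|\{\lambda_j>s\}|$, and let $\mu=\inf\{s\ge0:n(s)\le R\}$ be the water level in (1). Then
$$D(R)+\mu R=\sum_j\langle\min\{\lambda_j,\mu\}\rangle=\int_0^\mu n(s)\,ds.$$

The trajectory has covariance $V_T=E^{-1}(I\otimes Q)E^{-T}$, where $E=I-Z\otimes A$ and $Z$ is the $T\times T$ lower shift. Let $n_T(s)$ count the eigenvalues of $V_T$ above $s$. By Sylvester's law, $n_T(s)$ is the number of positive eigenvalues of $I\otimes Q-sEE^T$.

Replacing $Z$ by the cyclic shift changes this matrix by rank at most $2N$. The Fourier transform then splits it into the blocks $Q-s(zI-A)(zI-A)^H$, with $z$ ranging over the $T$-th roots of unity. Away from the poles, each block is congruent to $S(z)-sI$. The sets $\{\lambda_j>s\}$ are open, so $\liminf_Tn_T(s)/T\ge n(s)$.

After $m_T$ measurements, the conditional covariance $\Sigma$ differs from $V_T$ by rank at most $m_T$. Eigenvalue interlacing gives
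$$\operatorname{Tr}\Sigma+\mu m_T\ge\int_0^\mu n_T(s)\,ds.$$
Take expectations, divide by $T$ and apply Fatou's lemma. This yields $\mathrm{MSD}+\mu R\ge D(R)+\mu R$. ∎

## Appendix B: Proof of Theorem 1

The matrix $\Pi_i$ is the covariance of a $\mathcal N(0,P)$ vector after its first $i$ entries are observed in white noise of variance $\theta$. Therefore $\Pi_N=P^+$, and the numbers $a_i+\theta$ are the Cholesky pivots of $P+\theta I$.

The possible update at node $i$ maps the unconditional error covariance $X$ to
$$(1-p_i)X+p_i\big[(I-k_ie_i^T)X(I-k_ie_i^T)^T+\sigma_i^2k_ik_i^T\big].$$
This is exact, because the sampling decision and $v_i[n]$ are independent of each other and of the current error. The map is monotone, and by (3) it sends $\Pi_{i-1}$ to $\Pi_i$. Step S.1 acts by $X\mapsto AXA^T+Q$, which sends $P^+$ to $P$. By induction, the error covariance after S.3 is at most $P^+$ at all times. Moreover,
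$$\operatorname{Tr}P^+=\theta\sum_j\frac{u_j}{1+u_j}\le\theta J_r.$$

Before pivot $i$, the Cholesky residual differs from $P+\theta I$ by rank $i-1$. Its largest eigenvalue, and hence its trace, is at least $\theta(1+u_i)$. The pivot is its largest diagonal entry, so $1+a_i/\theta\ge(1+u_i)/N$. Since $\prod_i(1+a_i/\theta)=\prod_j(1+u_j)$,
$$\sum_i\frac{a_i}{a_i+\theta}\le r+\sum_{i>r}\log(1+a_i/\theta)\le J_r+r\log N.$$
Finally, $p_i\le a_i/(a_i+\theta)+\sigma_i^2/\theta$. ∎

## Appendix C: Proof of Theorem 2

*Step 1: Spectral bound.* Let $U=I+P/\theta$. The Riccati equation reads $U+AU^{-1}A^T=I+AA^T+Q/\theta$. For $|z|=1$, it gives the classical factorization [15]
$$(zI-AU^{-1})\,U\,(zI-AU^{-1})^H=(zI-A)(zI-A)^H+Q/\theta.$$
By Jensen's formula, $\langle\log|\det(zI-AU^{-1})|\rangle\ge0$. By Assumption 2, $\langle\log|\det(zI-A)|\rangle=0$. Taking determinants and averaging logarithms,
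$$\sum_j\log(1+u_j)\le\langle\log\det(I+S/\theta)\rangle=\sum_j\langle\log(1+\lambda_j/\theta)\rangle.\tag{7}$$

*Step 2: The resolvent is rarely large.* Assume $M<\infty$ in Steps 2 to 4. We claim that
$$\langle\log(1+\delta^2\|G\|^2)\rangle\le W\delta\quad\text{for all }\delta>0,\tag{8}$$
with $W=3NM^2$. Put $X(z)=((1+\delta)zI-A)^{-1}$ and
$$Y=X\big[(zI-A)(zI-A)^H+\delta^2I\big]X^H=(I-\delta zX)(I-\delta zX)^H+\delta^2XX^H.$$
The expansion $zX=\sum_{t\ge0}(1+\delta)^{-t-1}z^{-t}A^t$ gives $\langle zX\rangle=I/(1+\delta)$ and $\langle\|X\|_F^2\rangle\le NM^2/(2\delta)$. Hence
$$\langle\log\det Y\rangle\le\langle\operatorname{Tr}Y\rangle-N\le NM^2\delta.$$
On the other hand, Jensen's formula gives
$$\langle\log\det Y\rangle=\langle\log\det(I+\delta^2GG^H)\rangle-2N\log(1+\delta).$$
These two relations prove (8). If $A$ is symmetric, then $\|G(e^{i\omega})\|\le1/|\sin\omega|$. The left side of (8) is then at most $2\operatorname{arsinh}\delta$, so we may take $W=2$.

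By Cauchy–Schwarz, $(1+\delta\|G\|)^2\le(1+t^2)(1+\delta^2\|G\|^2/t^2)$. Taking $t=\pi W$ and using (8), we obtain, for every measurable $F$,
$$\big\langle\mathbf 1_F\cdot2\log(1+\delta\|G\|)\big\rangle\le|F|\log(1+\pi^2W^2)+\delta/\pi.\tag{9}$$
Write $b=1+\log(1+\pi^2W^2)$.

*Step 3: Narrowband branches.* Take an ordered minimizer in (1), and let $D_j=\int_{R_j}^1\lambda_j^\downarrow$. We show that, if $R_j<1/2$,
$$\langle\log(1+\lambda_j/\theta)\rangle\le D_j/\theta+(2b+1)R_j.\tag{10}$$
This is immediate if $R_j=0$. Otherwise let $s=\lambda_j^\downarrow(2R_j)$. The set $\{\lambda_j>s\}$ has measure at most $2R_j$. Thus every point $z$ of the circle is at distance at most $\delta=2\pi R_j$ from the set $\{\lambda_j\le s\}$. The resolvent identity gives
$$G(z)Q^{1/2}=\big(I+(z'-z)G(z)\big)\,G(z')Q^{1/2}.$$
Comparing $j$-th singular values and taking the infimum over $z'\in\{\lambda_j\le s\}$,
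$$\lambda_j(z)\le s\,(1+\delta\|G(z)\|)^2.$$

Let $F$ be a set of measure $2R_j$ on which $\lambda_j$ is largest. By (9) and $2\log(1+t)\le t+1$,
$$\langle\mathbf 1_F\log(1+\lambda_j/\theta)\rangle\le2R_j\log(1+s/\theta)+2R_jb\le R_js/\theta+(2b+1)R_j.$$
The complement of $F$ contributes at most $\theta^{-1}\int_{2R_j}^1\lambda_j^\downarrow$. Since $R_js\le\int_{R_j}^{2R_j}\lambda_j^\downarrow$, (10) follows.

*Step 4: Wideband branches.* Let $r$ be the number of indices with $R_j\ge1/2$, so that $r\le2\sum_{j\le r}R_j$. Let $q_1\ge\dots\ge q_N$ be the eigenvalues of $Q$. Since $P\succeq Q$, we have $\lambda_j\le\|G\|^2q_j\le\|G\|^2\theta u_j$. Applying (9) to the whole circle with $\delta=1$ gives
$$\langle\log(1+\lambda_j/\theta)\rangle\le\log(1+u_j)+b.$$
In (7), use this bound for $j\le r$ and (10) for $j>r$. The terms $\log(1+u_j)$ with $j\le r$ cancel, leaving
$$J_r\le r(1+b)+\frac{D(R)}\theta+(2b+1)\sum_{j>r}R_j\le\frac{D(R)}\theta+(2b+2)R.$$
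Theorem 1 now gives (5) with the factor $2b+2+2\log N$. For $W=3NM^2$, this is at most
$$2\log(90N^2M^4)+4+2\log N\le6\log N+8\log M+13.$$
If $A$ is symmetric and $R_1<1/2$, then $r=0$ and $W=2$, so the factor is $2b+2<12$.

*Step 5: The bound $c_0N$.* Here $M$ may be infinite. If $R\ge1/12$, the bounds $\mathbf 1^Tp\le N$ and $\mathrm{MSD}\le N\theta$ suffice. Let $R<1/12$, and put $f=\log\det(I+S/\theta)\ge0$.

The function $e^f$ is a ratio of trigonometric polynomials of degree at most $N$. Thus $f$ is a constant plus at most $4N$ terms $\pm\log|z-\zeta|$, with $\zeta\in\mathbb C$. Each term has bounded mean oscillation uniformly in $\zeta$, since up to a constant it is the conjugate of a function bounded by $\pi/2$. So $\|f\|_{\rm BMO}=O(N)$.

The Bennett–DeVore–Sharpley inequality [16] states that, for $f\ge0$ on an interval of unit length and $0<t<1/6$,
$$\frac1t\int_0^tf^\downarrow-f^\downarrow(t)\le C\|f\|_{\rm BMO},$$
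with $C$ absolute. Taking $t=2R$,
$$\langle f\rangle\le O(NR)+2Rf^\downarrow(2R)+\int_{2R}^1f^\downarrow.$$
Let $\psi=\operatorname{Tr}S$. Pointwise, $f\le\psi/\theta$ and $2f\le\psi/\theta+N$. These inequalities pass to rearrangements, so
$$\langle f\rangle\le O(NR)+\theta^{-1}\int_R^1\psi^\downarrow.$$
The frequencies at which (1) retains some eigenvalue have measure at most $R$. Hence $\int_R^1\psi^\downarrow\le D(R)$. By (7), $J_0\le D(R)/\theta+O(NR)$, and Theorem 1 with $r=0$ completes the proof. ∎

## Appendix D: Proof of Theorem 3

We prove a slightly more general statement, which is also needed for Theorem 4. Consider a causal adaptive strategy whose data at time $n$ amount to observing each $x_i[n]$ in independent Gaussian noise of precision $g_i[n]\in[0,\infty)$. At certain *exceptional* times it may observe some entries exactly, and at those times we set $g_i[n]=0$ by convention.

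**Lemma 2.** *Given $A$, $Q$, $\theta$ and an integer $h\ge1$, there is a probability vector $\xi$ with the following property. Suppose that*
$$\limsup_{T\to\infty}\frac1T\sum_{n\le T}\mathbb E\sum_i\xi_ig_i[n]\le\frac1\theta,$$
*and that the expected fraction of exceptional times has upper limit at most $\beta$. Then the time-averaged mean-square error has lower limit at least $(1-2\beta h)\operatorname{Tr}P_h^+$.*

*Proof.* Write $x[t]=X_t\zeta$ for $1\le t\le h$, with $\zeta$ a standard Gaussian vector. For fixed precisions, the minimum error at time $h$ is
$$\varphi(g)=\operatorname{Tr}\Big[X_h\Big(I+\sum_{t=1}^hX_t^T\mathrm{diag}(g[t])X_t\Big)^{-1}X_h^T\Big].$$
This function is smooth, convex and nonincreasing. At $g\equiv1/\theta$ it equals $\varphi_0=\operatorname{Tr}P_h^+$. Let $-\Gamma_{it}\le0$ be its partial derivatives there. Set $\Gamma=\sum_{i,t}\Gamma_{it}$ and $\xi_i=\sum_t\Gamma_{it}/\Gamma$, with $\xi$ arbitrary if $\Gamma=0$. Since $\varphi(sg)\ge\varphi(g)/s$ for $s\ge1$, differentiating at $s=1$ gives $\Gamma/\theta\le\varphi_0$.

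Let $\Sigma[n]$ be the conditional covariance of $x[n]$ under the strategy. Let $\chi_n$ indicate that one of the times $n-h+1,\dots,n$ is exceptional. For $n\ge h$,
$$\operatorname{Tr}\Sigma[n]\ge\varphi_0+\frac\Gamma\theta-\sum_{i,t}\Gamma_{it}\,g_i[n-h+t]-2\varphi_0\chi_n.\tag{11}$$
Indeed, if $\chi_n=1$, the right side is nonpositive. If $\chi_n=0$, treat the realized measurements as fixed and also reveal $x[n-h]$. This can only lower the error, and by the Markov property it makes the error equal to $\varphi$ at the last $h$ precisions. The tangent plane inequality then gives (11).

Sum (11) over $h\le n\le T$. The precision terms total at most $\Gamma\sum_{n\le T}\sum_i\xi_ig_i[n]$, and each exceptional time affects at most $h$ indicators. Taking expectations and dividing by $T$ proves the lemma. ∎

For Theorem 3, choose $h$ with $\operatorname{Tr}P_h^+>\gamma$, and set
$$\sigma_i^2=\theta R\,\xi_i+(\nu-\theta R)/N.$$
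Each reading contributes $\xi_i/\sigma_i^2\le1/(\theta R)$ to $\sum_i\xi_ig_i[n]$. Lemma 2 therefore applies with $\beta=0$. ∎

## Appendix E: Proof of Theorem 4

Set
$$\Lambda=2^L,\quad\eta=\frac1{6\Lambda^6},\quad\nu=\frac L\varepsilon,\quad\theta=\frac{160}\eta,\quad h=\frac{\Lambda^2}\eta,\quad R=24\eta,\quad R'=\frac\nu{4\theta}.$$
Then $R'=c_1LR/\varepsilon$ with $c_1=1/15360$. Since $\nu\le L\Lambda\le\Lambda^2$, we have $R'\le\eta\Lambda^2$ and $R'\nu\le1$.

*Step 1: The core system.* The core state $s$ has $N_0=L+1+m$ entries. It consists of a slow directed chain followed by a delay line:
$$\begin{aligned}
s_0[n+1]&=(1-\eta)s_0[n]+\sqrt\eta\,\zeta[n],\\
s_i[n+1]&=(1-\eta)s_i[n]+\eta s_{i-1}[n],&&1\le i\le L,\\
s_{L+1}[n+1]&=\alpha s_L[n],\\
s_{L+j}[n+1]&=s_{L+j-1}[n],&&2\le j\le m.
\end{aligned}$$
The $\zeta[n]$ are independent standard Gaussians, and $m\alpha^2=\Lambda$. Let $A_0$ be the transition matrix and $B_0$ the input vector.

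For (a) and (b), take $\alpha=\sqrt\eta$ and $m=\Lambda/\eta$. Then $A_0$ is a diffusion. It is also a contraction: by convexity the chain loses at least $\eta s_L^2$ in squared norm, and the delay line gains at most that amount. For (c), take $m=1$. Then $\|A_0^n\|\le\sqrt{1+\Lambda}\le2^L$.

The impulse response of $s_i$, for $i\le L$, is $\sqrt\eta\,b_i(t)$, where $b_i(t)=\binom ti\eta^i(1-\eta)^{t-i}\le1$. The numbers $\eta b_i(t)$, $t\ge0$, form a negative binomial distribution with mean below $(i+1)/\eta$. In particular, each chain entry has variance at most one.

*Step 2: The core is hard to track in noise.* In this step, $S$ and $P_t$ refer to the core. For $|\omega|\le\eta/2$, we have $|e^{i\omega}-1+\eta|^2\le5\eta^2/4$. The delay line alone therefore gives
$$\operatorname{Tr}S(e^{i\omega})\ge\Lambda\eta^{-1}(4/5)^{L+1}.$$
As $S$ has rank one,
$$\langle\log\det(I+S/\theta)\rangle\ge\frac\eta{2\pi}\Big(L\log\frac85-\log200\Big).\tag{12}$$

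Let $V_h$ be the covariance of $(s[1],\dots,s[h])$, and let $\bar V_h$ be the same covariance when the core starts in its stationary distribution. The difference $\bar V_h-V_h$ is positive semidefinite. Using $b_i(t)^2\le b_i(t)$, its trace is at most
$$\sum_{t\ge1}t\|A_0^tB_0\|^2\le\frac{(L+1)^2}\eta+\Lambda\Big(\frac{L+1}\eta+m\Big)\le\frac{3\Lambda^2}\eta\le\theta h\eta.$$

By the Szegő–Kolmogorov formula [15], a stationary process with spectrum $I+S/\theta$ has an innovation covariance with log-determinant $\langle\log\det(I+S/\theta)\rangle$. Prediction from a finite past is no better, so
$$h\langle\log\det(I+S/\theta)\rangle\le\log\det(I+\bar V_h/\theta)\le\log\det(I+V_h/\theta)+h\eta.$$
The innovations factorization and the monotonicity of (2) give
$$\log\det(I+V_h/\theta)=\sum_{t=1}^h\log\det(I+P_t/\theta)\le h\log\det(I+P_h/\theta).$$
Since $\log(8/5)/(2\pi)>1/15$, (12) implies $\log\det(I+P_h/\theta)\ge\eta L/15$ for $L\ge L_0$. The function $1-e^{-t}$ is subadditive, and $\eta L\le1$. Hence
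$$\operatorname{Tr}P_h^+\ge\theta\big(1-e^{-\eta L/15}\big)\ge\theta\eta L/16=10L.\tag{13}$$

*Step 3: The network.* Take $\xi$ from Lemma 2 for the core, and put $\tau_i^2=\frac\nu2(\xi_i+1/N_0)$, so that $\sum_i\tau_i^2=\nu$. Replace each core entry $i$ by a cluster of $d$ nodes, where $d=8\Lambda^4$ for (a) and $d=2$ for (b) and (c). For $n\ge1$ the cluster carries the signal
$$d^{-1/2}\big(s_i[n]\mathbf 1+\phi_i[n]\big),\qquad\phi_i[n]\sim\mathcal N\big(0,\tau_i^2(I-\mathbf 1\mathbf 1^T/d)\big).$$
The fluctuations $\phi_i[n]$ are independent over $i$ and $n$, and independent of the core.

Each fluctuation sums to zero, so this signal satisfies Assumption 1 with $A=A_0\otimes\mathbf 1\mathbf 1^T/d$. The matrix $A$ inherits the stated properties of $A_0$. In (a) and (b), $N\le56\Lambda^{11}\le2^{12L}$. In (c), $N=2L+4$.

The squared error splits orthogonally into a core part and a fluctuation part. The fluctuation part of the signal has total variance $\nu_0=(1-1/d)\nu$. Set $\gamma=L+2+\nu_0$.

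*Step 4: A good periodic strategy.* Every $T_0=L/(6\eta)$ steps, measure the sums of the $L+1$ chain clusters. This reveals $s_0,\dots,s_L$ exactly, at rate at most $12\eta$. For $d=2$, the sums are obtained by reading both nodes of each cluster, at rate at most $24\eta=R$.

At any time, the conditional variance of $s_L$ is at most
$$\sum_{t<T_0}\eta\,b_L(t)^2\le\max_{t<T_0}b_L(t)\le(e\eta T_0/L)^L\le2^{-L}.$$
The delay line stores past values of $\alpha s_L$, so its total error is at most $\Lambda2^{-L}=1$. The chain contributes at most $L+1$. Estimating the fluctuations by zero gives $\mathrm{MSD}\le\gamma$.

*Step 5: The lower bound.* Consider a vertex strategy of rate at most $R'$. Call a time exceptional if more than half of some cluster is read.

In (a), exceptional times have frequency at most $\beta=2R'/d$. In (b) and (c) the strategy is probabilistic. If $p_i'$ and $p_i''$ are the two probabilities in cluster $i$, the frequency is at most $\beta=\sum_ip_i'p_i''\le R'^2/4$. In every case, $R'\le\eta\Lambda^2$ gives $\beta h\le1/4$.

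Reading $j\le d/2$ nodes of cluster $i$ is equivalent, as far as the core is concerned, to observing $s_i[n]$ with precision
$$g_i[n]=\tau_i^{-2}\,\mathbf 1^T(I_j-\mathbf 1\mathbf 1^T/d)^{-1}\mathbf 1=\frac j{\tau_i^2(1-j/d)}\le\frac{2j}{\tau_i^2}.$$
Thus $\xi_ig_i[n]\le4j/\nu$, and the long-run average of $\mathbb E\sum_i\xi_ig_i[n]$ is at most $4R'/\nu=1/\theta$. By Lemma 2 and (13), the core error is at least $5L$.

At a time with no reading, the current fluctuations are independent of the history and contribute $\nu_0$. Such times have frequency at least $1-R'$. Therefore
$$\mathrm{MSD}\ge5L+(1-R')\nu_0\ge5L-1+\nu_0.$$
On the other hand, $\varepsilon\nu_0\le L$ gives $(1+\varepsilon)\gamma\le3L+4+\nu_0$, which is strictly smaller. This proves (a), (b) and (c). ∎
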